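\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,enumitem,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\Sig{\boldsymbol{\Sigma}}
\def\Rh{\widehat{\mathbf R}}
\def\Rt{\widetilde{\mathbf R}}
\def\Rc{\check{\mathbf R}}
\def\Th{\widehat{\mathbf T}}
\def\Tb{\overline{\mathbf T}}
\def\bA{\mathbf A}
\def\bB{\mathbf B}
\def\bD{\mathbf D}
\def\bE{\mathbf E}
\def\bI{\mathbf I}
\def\bS{\mathbf S}
\def\bT{\mathbf T}
\def\bY{\mathbf Y}
\def\bb{\mathbf b}
\def\be{\mathbf e}
\def\bs{\mathbf s}
\def\bv{\mathbf v}
\def\bx{\mathbf x}
\def\by{\mathbf y}
\def\bz{\mathbf z}
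\def\tauh{\widehat\tau}
\def\Ot{\widetilde O}

\title{\bf Spectral approximation of latent correlation matrices in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent Gaussian copula models describe the dependence among continuous, binary, ordinal and zero-inflated variables by one latent correlation matrix. Its rank-based estimator inverts a bridge function for every pair of variables, so $n$ samples of $p$ variables cost order $np^2$ operations however fast each inversion is. Here, we remove a factor of $p$ from this cost. Suppose that no variable is nearly constant and that the estimated correlations are restricted to a fixed interval $[-1+\delta,1-\delta]$. We give a randomized algorithm that takes $np/\varepsilon^2$ operations, up to logarithmic factors, and represents the estimator implicitly as a Gram matrix plus a sparse matrix. The error in spectral norm is at most $\varepsilon$ times the statistical rate $(\lambda p/n)^{1/2}+p/n$, where $\lambda$ is the spectral norm of the estimator. Well-separated leading principal components follow at the same cost. Under the model, for errors below the norm of the matrix, the trade-off between time and error is locally minimax optimal up to logarithmic factors at every correlation matrix with eigenvalues bounded away from zero. We also prove that for unbalanced binary data with $p\ge n$, any method that transforms each variable separately and takes inner products loses a power of $n$ in size or in accuracy. Finally, under the strong exponential time hypothesis, high-precision products with the estimator need essentially quadratic time in $p$.
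\end{abstract}

\section{Introduction}\label{sec:intro}

Sequencing studies record thousands of variables on each subject, and these variables are rarely of one type. Expression levels are skewed, mutations are binary, and microbial and single-cell counts contain many zeros. Pearson correlations of such measurements mix the dependence between the variables with the shapes of their margins. They remain in wide use, in part because they are cheap. The Pearson matrix is the Gram matrix of the standardized data, so for $n$ samples of $p$ variables it can be multiplied by a vector in $O(np)$ operations. Iterative methods for principal components or regression never have to form it.

Latent Gaussian copulas separate the dependence from the margins. \citet{Liu09} treat continuous variables, \citet{Fan17} binary variables, \citet{Quan18} ordinal variables, and \citet{YCG20} zero-inflated variables; \citet{Gobler22} consider general mixtures of discrete and continuous types. The standard estimator $\Rh$ of the latent correlation matrix $\Sig$ has entries $\widehat r_{jk}=F_{jk}^{-1}(\tauh_{jk})$, where $\tauh_{jk}$ is Kendall's $\tau$ and $F_{jk}$ is a bridge function determined by the two margins. It has been used for principal components \citep{Fan17}, microbial networks \citep{YGM19}, canonical correlations \citep{YCG20} and classification \citep{Chung22}.

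The price of this flexibility is computation. \citet{YMG21} replaced the numerical inversion of $F_{jk}$ by interpolation, and \citet{Huang21} refined their scheme. This brings the cost down to that of Kendall's matrix itself, which is still of order $np^2$. The Gram structure that makes Pearson's matrix cheap appears to be lost, because every entry passes through its own nonlinear function. To our knowledge, no method for mixed data attains the accuracy of $\Rh$ in time nearly proportional to the size $np$ of the data.

Here, we give such a method for accuracy in spectral norm. We work under the two conditions that are usual in this literature: the margins are not close to degenerate, and correlations are kept away from $\pm1$. The benchmark is
\begin{equation}\label{eq:eta}
\eta_N(\lambda)=\Big(\frac{\lambda p}{N}\Big)^{1/2}+\frac pN .
\end{equation}
If the latent Gaussian vectors were observed, their sample covariance matrix would have expected error of order $\eta_n(\|\Sig\|)$ \citep{KL17}. For any $N\ge1$, our algorithm spends $(n+N)p$ operations, up to logarithmic factors, and returns an implicit matrix within $\eta_N(\|\Rh\|)$ of $\Rh$ with high probability (Theorem~\ref{thm:main}). Taking $N=n/\varepsilon^2$ makes the approximation error an $\varepsilon$-fraction of the statistical rate. This holds for all variable types and does not assume that the model is correct. When the model is correct, $N\ge p/\|\Sig\|$, and the eigenvalues of $\Sig$ are bounded away from zero, the run time is optimal up to logarithmic factors in a local minimax sense (Theorems~\ref{thm:stat} and~\ref{thm:lower}).

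The method rests on two observations. First, the slope of $F_{jk}$ at zero is a product of one factor for each variable, so the linear part of $\Rh$ is still a Gram matrix. Second, the remainder can be estimated from many pairs of variables examined on few subjects, corrected by few pairs examined on many subjects. One might hope to avoid the second step by transforming each variable separately and taking inner products. We prove that this fails for unbalanced binary variables when $p\ge n$ (Theorem~\ref{thm:score}). The obstruction is the steep boundary region of the inverse bridge function, the same region that led \citet{YMG21} to a hybrid scheme.

Several of our tools are borrowed. We combine incomplete $U$-statistics \citep{Blom76}, entrywise matrix sampling \citep{AM07} and multilevel Monte Carlo \citep{Heinrich01,Giles08}. Linearization of entrywise functions of Gram matrices appears in \citet{EK10}, and low-rank plus sparse approximation of such functions in \citet{Chen21}. The closest fast algorithms are random feature maps and polynomial sketches for kernel matrices \citep{KK12,HAS20,MSW26}. When chosen independently of the data, these are among the methods that Theorem~\ref{thm:score} excludes. Spectral norm bounds for the statistical error were proved by \citet{WZ16} and \citet{HL17} for continuous variables, and by \citet{DMR22} for balanced binary variables.

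Section~\ref{sec:model} sets out the model and the existing computation. Section~\ref{sec:method} presents the algorithm and its error bounds. Section~\ref{sec:perf} assesses its statistical accuracy and compares it with what other algorithms can achieve. Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material, which follows the main text.

\section{Latent correlations for mixed data}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, and $\off(\bY)$ for $\bY$ with its diagonal set to zero. The standard normal distribution function and density are $\Phi$ and $\phi$. Throughout, $n,p\ge2$, and $M\ge1$ and $\delta\in(0,1/2]$ are fixed. Constants $C$ depend only on $M$ and $\delta$, and $\Ot$ hides such constants and powers of $\log(nNp)$. An operation is an arithmetic step, a comparison, a random draw, or an evaluation of an elementary function, $\Phi$ or $\Phi^{-1}$.

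\subsection{Latent Gaussian copula model}

\begin{definition}[Mixed model]
A random vector $\mathbf X\in\R^p$ with marginal distribution functions $H_j$ follows the latent Gaussian copula model if $X_j=H_j^{-1}\{\Phi(Z_j)\}$, where $H_j^{-1}$ is the quantile function, $\mathbf Z\sim \mathrm N_p(\mathbf 0,\Sig)$ and $\sigma_{jj}=1$.
\end{definition}

Ranks depend on a margin only through its pattern of ties, which we encode as follows.

\begin{definition}[Cut set]
A cut set is a closed subset of $[0,1]$ that contains $0$ and $1$. It is $M$-regular if it meets $[\Phi(-M),\Phi(M)]$. The cut set $\cC_j$ of $X_j$ is the closure of the range of $H_j$.
\end{definition}

Let $\pi_0=\Phi(\Delta)$ be the proportion of zeros. A continuous variable has cut set $[0,1]$, which is always regular. A binary variable has cut set $\{0,\pi_0,1\}$, which is regular when $|\Delta|\le M$. A truncated variable has cut set $\{0\}\cup[\pi_0,1]$, which is regular when $\Delta\le M$. These are the conditions in Theorems~3 and~4 of \citet{YMG21}. An ordinal or count variable is regular if at least one of its latent cutoffs lies in $[-M,M]$.

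\subsection{Bridge function}

Put $s_{\cC}(z,z')=\sign(z-z')$ if $\cC$ meets the open interval between $\Phi(z)$ and $\Phi(z')$, and $s_\cC(z,z')=0$ otherwise. For $u<u'$, we have $H_j^{-1}(u)<H_j^{-1}(u')$ exactly when the range of $H_j$ meets $[u,u')$. Since $\cC_j$ has countably many gaps, two independent observations satisfy $\sign(X_j-X_j')=s_{\cC_j}(Z_j,Z_j')$ almost surely. Define
\[
F(r;\cC,\cC')=\E\{s_{\cC}(Z,Z')\,s_{\cC'}(W,W')\},
\]
where $(Z,W)$ and $(Z',W')$ are independent standard normal pairs with correlation $r$. Kendall's matrix $\Th$ has entries
\begin{equation}\label{eq:tau}
\tauh_{jk}=\binom n2^{-1}\sum_{i<i'}\sign(x_{ij}-x_{i'j})\sign(x_{ik}-x_{i'k}),\qquad 1\le j,k\le p,
\end{equation}
and under the model $\E\tauh_{jk}=F(\sigma_{jk};\cC_j,\cC_k)$. Thus $F$ includes all the bridge functions listed in Theorem~1 of \citet{YMG21}.

\subsection{Existing computation}

Algorithm~\ref{alg:org} defines the matrix $\Rh$ that we wish to approximate. For continuous, binary and truncated variables it is the original (ORG) scheme of \citet{YMG21}, with the search confined to $|r|\le1-\delta$. Estimates that already lie in this range are unaffected by the restriction. Interpolation accelerates Step~3, but Step~2 still costs order $np^2$.

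\begin{algorithm}[!ht]
\caption{Original (ORG) pairwise computation}\label{alg:org}
\begin{enumerate}[leftmargin=*]
\item Set $\widehat\cC_j=[0,1]$ if variable $j$ is declared continuous, and $\widehat\cC_j=\{0\}\cup[\pi_{0j},1]$ if it is declared truncated, where $\pi_{0j}$ is its observed proportion of zeros. Otherwise let $\widehat\cC_j$ be the range of its empirical distribution function.
\item Compute $\tauh_{jk}$ from \eqref{eq:tau} for all $j<k$.
\item Set $\widehat r_{jj}=1$ and $\widehat r_{jk}=\widehat r_{kj}=G_{jk}(\tauh_{jk})$, where
\begin{equation}\label{eq:G}
G_{jk}(t)=\arg\min_{|r|\le1-\delta}\{F(r;\widehat\cC_j,\widehat\cC_k)-t\}^2 .
\end{equation}
\end{enumerate}
\end{algorithm}

\section{Approximation via multilevel sampling}\label{sec:method}

\subsection{Linear part of the inverse bridge function}

Let $a(\cC)=\sqrt2\,\E\{Zs_\cC(Z,Z')\}$. For continuous, binary and truncated variables this equals
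\[
\sqrt{2/\pi},\qquad \sqrt2\,\phi(\Delta),\qquad \sqrt2\,\phi(\Delta)\Phi(\Delta)+\sqrt{2/\pi}\,\Phi(-\sqrt2\Delta),
\]
respectively. Put $a_j=a(\widehat\cC_j)$ and $\bA=\diag(a_1,\dots,a_p)$. By Lemma~\ref{lem:bridge}, the bridge function of the pair $(j,k)$ has slope $a_ja_k$ at zero. With $g_{jk}(t)=G_{jk}(t)-t/(a_ja_k)$, we can write
\begin{equation}\label{eq:split}
\Rh=\bI+\off(\bA^{-1}\Th\bA^{-1})+\bE,\qquad E_{jk}=g_{jk}(\tauh_{jk})\ \ (j\ne k),\quad E_{jj}=0 .
\end{equation}
For regular cut sets, the same lemma gives a constant $K$ such that
\begin{equation}\label{eq:smooth}
g_{jk}(0)=0,\qquad |g_{jk}(t)-g_{jk}(t')|\le K\max(|t|,|t'|)\,|t-t'| .
\end{equation}

Draw $m=2^L$ pairs of distinct subjects $(i,i')$ independently and uniformly. Let $\bs_1,\dots,\bs_m\in\{-1,0,1\}^p$ be the corresponding vectors with coordinates $\sign(x_{ij}-x_{i'j})$. The matrix $\Tb=m^{-1}\sum_u\bs_u\bs_u^\top$ is unbiased for $\Th$ and can be multiplied by a vector in $O(mp)$ operations. This takes care of the linear part of \eqref{eq:split}.

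\subsection{Multilevel sampling of the remainder}

The remainder $\bE$ cannot be dropped, since its norm can be of the same order as that of $\Rh$. Sampling $mp$ of its entries, and computing each from all $m$ sign vectors, would cost $m^2p$. We instead split each entry into increments. For $\ell=0,\dots,L$, put
\begin{equation}\label{eq:levels}
\begin{gathered}
\Lambda=6\log(2mp),\qquad \theta_\ell=(2\Lambda/2^\ell)^{1/2},\qquad \bar\tau^{(\ell)}_{jk}=2^{-\ell}\sum_{u\le2^\ell}s_{uj}s_{uk},\\
t^{(\ell)}_{jk}=\sign(\bar\tau^{(\ell)}_{jk})\,\big(|\bar\tau^{(\ell)}_{jk}|-\theta_\ell\big)_+ .
\end{gathered}
\end{equation}
For $\ell\ge1$, let $\bD^{(\ell)}$ have zero diagonal and entries $d^{(\ell)}_{jk}=g_{jk}(t^{(\ell)}_{jk})-g_{jk}(t^{(\ell-1)}_{jk})$. These quantities are computed only on demand.

An increment at level $\ell$ costs about $2^\ell$ operations. By \eqref{eq:smooth}, its square is at most of order $\Lambda2^{-\ell}\tauh_{jk}^2$ with high probability, so cost and variance balance across levels. The thresholding in \eqref{eq:levels} is what preserves the factor $\tauh_{jk}^2$: it keeps the many nearly uncorrelated pairs from adding noise at the cheap levels. Algorithm~\ref{alg:gps} summarizes the resulting Gram plus sparse (GPS) method.

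\begin{algorithm}[!ht]
\caption{Gram plus sparse (GPS) computation}\label{alg:gps}
\textbf{Input:} the data and $m=2^L$ with $L\ge1$.
\begin{enumerate}[leftmargin=*]
\item Compute the $\widehat\cC_j$, and return $\bI$ if one is not $M$-regular. Compute $\bA$, and prepare to evaluate the $G_{jk}$ to accuracy $\xi=(mp)^{-2}$ (Lemma~\ref{lem:eval}).
\item Draw and store $\bs_1,\dots,\bs_m$.
\item Draw $\bz\sim \mathrm N_p(\mathbf 0,\bI)$. With $q=\lceil2\Lambda\rceil$, set $\lambda_*=\|\Tb^q\bz\|^{1/q}+p\Lambda/m$ and $\beta=(L\lambda_*p/m)^{1/2}$.
\item Start from $\bS=\mathbf 0$. For $\ell=1,\dots,L$, draw $n_\ell=pm2^{-\ell}$ positions $(j,k)$ independently and uniformly from $\{1,\dots,p\}^2$. For each, clip $w=p^2d^{(\ell)}_{jk}/n_\ell$ to $[-\beta,\beta]$, and add half of the result to $S_{jk}$ and half to $S_{kj}$.
\item Return $\Rt=\bI+\off(\bA^{-1}\Tb\bA^{-1})+\bS$, stored as $\bA$, $\bs_1,\dots,\bs_m$ and $\bS$.
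\end{enumerate}
\end{algorithm}

\subsection{Error bounds for multilevel sampling}

In this subsection the data are fixed, and probabilities refer to the draws of the algorithm.

\begin{theorem}\label{thm:main}
Consider any $n\times p$ data matrix whose cut sets $\widehat\cC_j$ are $M$-regular, and any $N\ge1$. For a suitable $m=O\{N\log^4(Np)\}$ depending only on $N,p,M,\delta$, Algorithm~\ref{alg:gps} takes $\Ot\{(n+N)p\}$ operations and, with probability at least $1-(Np)^{-4}$,
\[
\|\Rt-\Rh\|\le\Big(\frac{\|\Rh\|\,p}{N}\Big)^{1/2}+\frac pN .
\]
The matrix $\Rt$ is symmetric with unit diagonal. It is stored in $\Ot(Np)$ numbers and can be multiplied by a vector in $\Ot(Np)$ operations.
\end{theorem}

Theorem~\ref{thm:main} assumes no sparsity, low rank or bound on the condition number. For $\varepsilon\le1$ and $N=n/\varepsilon^2$, it gives error $\varepsilon\eta_n(\|\Rh\|)$ in $\Ot(np/\varepsilon^2)$ operations. The bound carries over to principal components.

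\begin{corollary}\label{cor:pca}
In the setting of Theorem~\ref{thm:main}, fix an integer $k$ and $\chi\in(0,1]$. Suppose that the $k$th and $(k+1)$th largest eigenvalues of $\Rh$ differ by at least $\chi\|\Rh\|$. With probability at least $1-2(Np)^{-4}$, $\Ot\{(n+N)p\}$ operations produce a basis of a $k$-dimensional subspace whose projector is within $C\chi^{-1}\{p/(N\|\Rh\|)\}^{1/2}$ of the leading rank-$k$ eigenprojector of $\Rh$.
\end{corollary}

Penalized methods, such as those of \citet{YCG20} and \citet{Chung22}, need products $\Rh\bv$ that are accurate in every coordinate. Sampling afresh for each $\bv$ provides this.

\begin{theorem}\label{thm:prod}
In the setting of Theorem~\ref{thm:main}, let $\bv\in\R^p$, and let $\Rh_{(j)}$ be the principal submatrix of $\Rh$ indexed by $j$ and the support of $\bv$. After Step~1 of Algorithm~\ref{alg:gps}, $\Ot(Np)$ operations produce $\by\in\R^p$ such that, with probability at least $1-(Np)^{-4}$,
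\[
|y_j-(\Rh\bv)_j|\le\big(\|\Rh_{(j)}\|/N\big)^{1/2}\|\bv\|\qquad\text{for all } j .
\]
\end{theorem}

\section{Performance guarantees}\label{sec:perf}

\subsection{Statistical accuracy}

We now compare $\Rt$ with the true latent correlation matrix.

\begin{theorem}\label{thm:stat}
Let the data be $n\ge C\log p$ independent observations from the mixed model. Suppose that $|\sigma_{jk}|\le1-\delta$ for $j\ne k$, that all $\cC_j$ are $(M-1)$-regular, and that any declared types are correct. Let $\Rt$ be computed as in Theorem~\ref{thm:main}. With probability at least $1-(np)^{-4}-(Np)^{-4}$,
\[
\|\Rh-\Sig\|\le C\log(np)\,\eta_n(\|\Sig\|),\qquad
\|\Rt-\Sig\|\le 2\eta_N(\|\Sig\|)+C\log(np)\,\eta_n(\|\Sig\|).
\]
For $N=n$, we also have $(\E\|\Rt-\Sig\|^2)^{1/2}\le C\log(np)\,\eta_n(\|\Sig\|)$.
\end{theorem}

Under these conditions, mixed data therefore allow the same spectral accuracy and the same cost per product as the sample covariance matrix of the unobserved Gaussian vectors, up to constants and logarithmic factors.

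\subsection{Optimality of the run time}

For $C\log p\le N\le n$, applying Theorem~\ref{thm:stat} to $N$ of the subjects gives error $\Ot\{\eta_N(\|\Sig\|)\}$ in $\Ot(Np)$ operations. The next result shows that this trade-off cannot be improved beyond logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $\delta\le1/4$ and $p\ge512$. Let $\Sig_0\succeq2\delta\bI$ be a correlation matrix with $\lambda=\|\Sig_0\|$, and fix any margins. Consider any randomized estimator $\Rc$ that adaptively reads at most $B$ entries of the $n\times p$ data matrix, and let
\[
N=\max\big[\,p/\lambda,\ \min\{n,\ B\log(2n)/p\}\,\big].
\]
There is a correlation matrix $\Sig\succeq\delta\bI$ with $\|\Sig-\Sig_0\|\le\delta(\lambda p/N)^{1/2}$ under which, with probability at least $1/7$,
\[
\|\Rc-\Sig\|\ge\frac{\delta}{128}\Big(\frac{\lambda p}N\Big)^{1/2}\ge\frac{\delta}{256}\,\eta_N(\lambda).
\]
The same holds if the estimator reads the latent Gaussian entries instead.
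\end{theorem}

The restriction $N\ge p/\lambda$ excludes only the range in which $\eta_N(\lambda)$ exceeds the norm of the matrix being estimated. Taking $B=np$ shows that $\eta_n$ is the statistical limit when $n\ge p/\lambda$.

\subsection{Comparison with variable-wise transformations}

A simpler route to linear cost would be to replace each variable by a vector of scores and then proceed as for Pearson correlation. Call $\Rc$ a \emph{scoring estimator of width $w$} if it is symmetric with unit diagonal and
\[
\check r_{jk}=U_j(\bx_j)^\top V_k(\bx_k)\qquad(j<k).
\]
Here $\bx_j$ is the $j$th column of the data, and the maps $U_j,V_k$ into $\R^w$ are arbitrary. They may be random, provided that they are independent of the data. Ranks, normal scores, column-wise imputation, random features and polynomial sketches with fixed coefficients all give estimators of this form.

\begin{theorem}\label{thm:score}
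Let $p\ge n$, and let all variables be binary with the same known probability of zero $\pi_0\in(0,1)$, $\pi_0\ne1/2$. Let $\Sig_r$ be the correlation matrix with all off-diagonal entries equal to $r$. Suppose that a scoring estimator of width $w$ satisfies, for some $\kappa\ge1$,
\[
(\E_{\Sig_r}\|\Rc-\Sig_r\|^2)^{1/2}\le\kappa\,\eta_n(\|\Sig_r\|)\qquad\text{for all } r\in[0,1/2].
\]
Then $\max(\kappa,w/n)\ge c\,n^{c}$, where $c>0$ depends only on $\pi_0$.
\end{theorem}

For $p=n$, say, the GPS method attains $\kappa=O(\log n)$ with $\Ot(n)$ stored numbers per variable. By Theorem~\ref{thm:score}, no scoring estimator does so.

\begin{remark}
Theorem~\ref{thm:score} involves only correlations in $[0,1/2]$, but its proof uses the flatness of the bridge function near $r=-1$. This flatness forces the analytic continuation of the bridge function to take the same value at two points of the unit disc. Thus the boundary region studied by \citet{YMG21} constrains computation even for correlations that are far from it.
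\end{remark}

\subsection{Comparison with high-precision computation}

Products with Pearson's matrix are exact in $O(np)$ operations. For $\Rh$, some approximation is necessary under a standard complexity assumption. The \emph{orthogonal vectors hypothesis} concerns two sets of $q$ vectors in $\{0,1\}^d$. It states that for no $c>0$ can a randomized algorithm decide in time $q^{2-c}\mathrm{poly}(d)$ whether some vector of the first set is orthogonal to some vector of the second. It follows from the randomized strong exponential time hypothesis \citep{Williams05}.

\begin{theorem}\label{thm:hard}
Assume the orthogonal vectors hypothesis, and let $c>0$. No algorithm running in time $p^{2-c}\mathrm{poly}\{n,\log(1/\varepsilon)\}$ returns $\Rh\bv$ to within $\varepsilon$ in every coordinate, with probability at least $2/3$, for all $\varepsilon\in(0,1/2)$, all $\bv\in\{0,1\}^p$ and all binary data whose proportions of zeros equal $1/2$.
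\end{theorem}

The proof adapts the reduction of \citet{Alman20} for kernel matrices. For binary data, $\Th$ is a multiple of the sample covariance matrix, so the difficulty is due to the bridge function alone.

\section{Discussion}\label{sec:disc}

We have shown that, for regular margins and correlations restricted to $[-1+\delta,1-\delta]$, the rank-based latent correlation matrix can be approximated in spectral norm to statistical accuracy in nearly linear time. The results are theoretical, and we have not run numerical experiments.

Several limitations remain. First, our constants grow exponentially in $M^2/\delta$, and we have not optimized the logarithmic factors. The dimension at which the GPS method overtakes pairwise interpolation in practice is therefore unknown, especially when nearly all observations are zero. Second, $\Rt$ approximates $\Rh$ as an operator. Its individual entries are not good estimates, and any entry of interest should be computed directly. Like $\Rh$, it need not be positive semidefinite, although adding the error bound of Theorem~\ref{thm:stat} to its diagonal makes it so with high probability and at most doubles that bound. Third, we do not obtain a nearly linear algorithm for estimating an entire graphical model, which involves $p$ regressions. Even for Gaussian data, that task includes locating a single correlated pair among $p$ variables, for which we know of no nearly linear algorithm.

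\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

The constants $\gamma$ and $K$ are those of Lemma~\ref{lem:bridge}. We use that $\|\off(\bY)\|\le2\|\bY\|$, and that the norm of a symmetric matrix is at most its largest absolute row sum. If $\bB\succeq0$ has diagonal entries at most one, then
\begin{equation}\label{eq:schur}
\sum_kB_{jk}^2\le\|\bB\|,\qquad \sum_k|B_{jk}|\le(p\|\bB\|)^{1/2},\qquad \|\bB\circ\bY\|\le\|\bY\| .
\end{equation}
The first inequality follows from $\bB^2\preceq\|\bB\|\bB$, and the last is Schur's inequality. We also use the matrix Bernstein inequality \citep{Tropp12}: independent, centered, symmetric $p\times p$ matrices with $\|\bY_u\|\le b$ and $\|\sum_u\E\bY_u^2\|\le v$ satisfy
\begin{equation}\label{eq:bern}
\Pr\Big\{\Big\|\sum_u\bY_u\Big\|>(2v\Lambda)^{1/2}+b\Lambda\Big\}\le2pe^{-\Lambda}.
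\end{equation}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:prod}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $x=p\Lambda/m$ and $\lambda=\|\Th\|+x$. The matrix $\Th=\E\bs_u\bs_u^\top$ is positive semidefinite with diagonal at most one, so \eqref{eq:schur} applies to it. We first treat the $G_{jk}$ as evaluated exactly.

\emph{Linear part.} Since $\|\bs_u\|^2\le p$, inequality \eqref{eq:bern} applies with $b=p/m$ and $v=p\|\Th\|/m$. Except with probability $2pe^{-\Lambda}$,
\begin{equation}\label{eq:lin}
\|\Tb-\Th\|\le(2\|\Th\|x)^{1/2}+x\le\min\{3(\lambda x)^{1/2},\ \|\Th\|/2+2x\}.
\end{equation}
As $a_j^2\ge\gamma$, the linear parts of $\Rt$ and $\Rh$ differ by at most $6\gamma^{-1}(\lambda x)^{1/2}$.

\emph{Clipping level.} Except with probability $2e^{-\Lambda}$, we have $\|\bz\|\le e^\Lambda$, and the component of $\bz$ along a leading eigenvector of $\Tb$ has modulus at least $e^{-\Lambda}$. Then $\|\Tb^q\bz\|^{1/q}$ is within a factor $e^{\Lambda/q}<2$ of $\|\Tb\|$. By \eqref{eq:lin}, $\|\Tb\|\le2\lambda$ and $\lambda\le2\|\Tb\|+5x$. Hence
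\begin{equation}\label{eq:lamstar}
\lambda/5\le\lambda_*\le5\lambda .
\end{equation}

\emph{Increments.} By Hoeffding's inequality, except with probability $2p^2(L+1)e^{-\Lambda}$, we have $|\bar\tau^{(\ell)}_{jk}-\tauh_{jk}|\le\theta_\ell$ for all $j,k,\ell$. On this event, $|t^{(\ell)}_{jk}|\le|\tauh_{jk}|$ and $|t^{(\ell)}_{jk}-\tauh_{jk}|\le2\theta_\ell$. Since $\theta_{\ell-1}=\sqrt2\theta_\ell$, inequality \eqref{eq:smooth} gives
\begin{equation}\label{eq:incr}
|g_{jk}(t^{(\ell)}_{jk})-g_{jk}(\tauh_{jk})|\le2K\theta_\ell|\tauh_{jk}|,\qquad |d^{(\ell)}_{jk}|\le5K\theta_\ell|\tauh_{jk}| .
\end{equation}
Because $\theta_0>1$, we have $t^{(0)}_{jk}=0$. So $\bD=\sum_{\ell=1}^L\bD^{(\ell)}$ has off-diagonal entries $g_{jk}(t^{(L)}_{jk})$. Bounding row sums with \eqref{eq:incr} and \eqref{eq:schur},
\begin{equation}\label{eq:bias}
\|\bD-\bE\|\le2K\theta_L(p\lambda)^{1/2}=2K(2\lambda x)^{1/2}.
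\end{equation}

\emph{Sampling.} Condition on Steps 2 and 3, and suppose that the events above hold. Let $w^{(\ell)}_{jk}=p^2d^{(\ell)}_{jk}/n_\ell$, and let $\bar w^{(\ell)}_{jk}$ be its clipped value. Both are symmetric in $j$ and $k$. For every $j$, \eqref{eq:incr} and \eqref{eq:schur} give
\begin{equation}\label{eq:var}
\sum_{\ell,k}\frac{n_\ell}{p^2}(w^{(\ell)}_{jk})^2=\sum_\ell\frac{p2^\ell}m\sum_k(d^{(\ell)}_{jk})^2\le\sum_\ell\frac{p2^\ell}m\,25K^2\,\frac{2\Lambda}{2^\ell}\,\lambda=\frac{50K^2L\Lambda\lambda p}m=:v_0 .
\end{equation}
The $(j,k)$ entry of $\E\bS-\bD$ is $\sum_\ell n_\ell p^{-2}(\bar w^{(\ell)}_{jk}-w^{(\ell)}_{jk})$. Since $|\bar w-w|\le w^2/\beta$, bounding row sums gives $\|\E\bS-\bD\|\le v_0/\beta$.

Each draw adds to $\bS$ a matrix $\bY=\bar w(\be_j\be_k^\top+\be_k\be_j^\top)/2$, which vanishes if $j=k$. It satisfies $\|\bY\|\le\beta/2$ and $\bY^2=\bar w^2(\be_j\be_j^\top+\be_k\be_k^\top)/4$. By \eqref{eq:var}, the sum of $\E\bY^2$ over all draws is at most $(v_0/2)\bI$. Applying \eqref{eq:bern} to the centered draws, except with probability $2pe^{-\Lambda}$,
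\begin{equation}\label{eq:samp}
\|\bS-\bD\|\le(v_0\Lambda)^{1/2}+\beta\Lambda+v_0/\beta\le C\Lambda(L\lambda p/m)^{1/2},
\end{equation}
where the last step uses \eqref{eq:lamstar}. Clipping is $1$-Lipschitz, so evaluating each $G_{jk}$ to accuracy $\xi$ changes $\bS$ by at most $2Lp^2\xi\le2/m$ in norm. Combining \eqref{eq:lin}, \eqref{eq:bias} and \eqref{eq:samp} with $L\le\Lambda$, we obtain
\begin{equation}\label{eq:total}
\|\Rt-\Rh\|\le C\Lambda^2\eta_m(\|\Th\|).
\end{equation}
The exceptional probabilities add up to at most $5p^2me^{-\Lambda}\le(mp)^{-4}$.

\emph{From $\Th$ to $\Rh$.} By Lemma~\ref{lem:bridge}(c), $|E_{jk}|\le K\tauh_{jk}\widehat r_{jk}$ for all $j,k$. Hence $\|\bE\|\le K\|\Th\circ\Rh\|\le K\|\Rh\|$. By \eqref{eq:split}, $\off(\Th)=\bA(\Rh-\bI-\bE)\bA$. Since $a_j\le1\le\|\Rh\|$,
\begin{equation}\label{eq:TR}
\|\Th\|\le(K+3)\|\Rh\| .
\end{equation}
Let $m$ be the smallest power of two with $m\ge C'N\Lambda^4$, for a large enough constant $C'$. Then \eqref{eq:total} and \eqref{eq:TR} give the stated bound, and $m=O\{N\log^4(Np)\}$.

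\emph{Cost.} Step 1 costs $\Ot(np)$ by Lemma~\ref{lem:eval}. Steps 2 and 3 cost $O(mp\Lambda)$. In Step 4, level $\ell$ needs $O(n_\ell2^\ell)=O(mp)$ products of signs. Fewer than $mp$ positions are drawn in all, and each needs two evaluations of $G_{jk}$, at cost $\Ot(1)$. Thus $\bS$ has fewer than $2mp$ nonzero entries, and a product with $\Rt$ costs $O(mp)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pca}]
Put $x=p/(N\|\Rh\|)$, so that $x\ge1/N$. The claim is trivial if $x>\chi^2/64$. Otherwise Theorem~\ref{thm:main} gives $\|\Rt-\Rh\|\le2\sqrt x\|\Rh\|\le\chi\|\Rh\|/4$. By the Davis--Kahan theorem, the leading eigenprojectors differ by at most $C\sqrt x/\chi$. By Weyl's inequality, $\Rt$ has a gap of at least $\chi\|\Rh\|/2$. Power iteration as in Step~3 gives $\mu\in[\|\Rt\|,4\|\Rt\|]$. Subspace iteration on $\Rt+\mu\bI\succeq0$ from a Gaussian start then reaches accuracy $N^{-1/2}$ in $O\{\chi^{-1}\log(Np)\}$ steps. The two iterations together fail with probability at most $(Np)^{-4}$.
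\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prod}]
Assume $\|\bv\|=1$. One run proceeds as follows. Draw new sign vectors as in Step~2. For each $j$ and $\ell$, draw $m2^{-\ell}$ independent indices $k$ with probabilities $v_k^2$, and average the values $d^{(\ell)}_{jk}/v_k$. Sum these averages over $\ell$, and add the $j$th coordinate of $\{\bI+\off(\bA^{-1}\Tb\bA^{-1})\}\bv$. A run costs $\Ot(mp)$.

Fix $j$ and put $\lambda=(K+3)\|\Rh_{(j)}\|\ge1$. By \eqref{eq:TR}, applied to the variables that index $\Rh_{(j)}$, the corresponding submatrix of $\Th$ has norm at most $\lambda$. The random part of the linear term is an average of $m$ independent copies of $a_j^{-1}s_{uj}\sum_{k\ne j}s_{uk}v_k/a_k$. It is unbiased and has variance at most $\lambda/(\gamma^2m)$.

Given sign vectors that satisfy \eqref{eq:incr}, the sampled term has mean $(\bD\bv)_j$. By the Cauchy--Schwarz inequality, this is within $2K\theta_L\lambda^{1/2}$ of $(\bE\bv)_j$. Its variance is at most
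\[
\sum_\ell\frac{2^\ell}m\sum_{k:\,v_k\ne0}(d^{(\ell)}_{jk})^2\le\frac{50K^2L\Lambda\lambda}m .
\]
Evaluation errors contribute at most $2L\xi\sqrt p\le2/m$ in expected absolute value. By the inequalities of Chebyshev and Markov, coordinate $j$ of a run is within $C\Lambda(\lambda/m)^{1/2}$ of $(\Rh\bv)_j$ with probability at least $3/4$. Let $\by$ be the coordinatewise median of $O(\Lambda)$ independent runs, and choose $m$ as in Theorem~\ref{thm:main} with $C'$ large enough. Hoeffding's inequality and a union bound over $j$ complete the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:stat} and~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let $\bT=\E\Th$ have entries $\tau_{jk}$. By Lemma~\ref{lem:bridge}(a), $|\tau_{jk}|\le|\sigma_{jk}|$ and $\bT=\Sig\circ\bB$, where
\[
B_{jk}=\sum_{b+b'\ge1}\alpha_{bb'}(\cC_j)\alpha_{bb'}(\cC_k)\sigma_{jk}^{b+b'-1}.
\]
The matrix $\bB$ is positive semidefinite by the Schur product theorem, and its diagonal is at most one. Hence $\|\bT\|\le\|\Sig\|$.

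In this proof let $\Lambda=6\log(2np)$ and $\theta=(2\Lambda/\lfloor n/2\rfloor)^{1/2}$. The matrix $\Th$ is an average, over permutations of the subjects, of means of $\lfloor n/2\rfloor$ independent matrices $\bs\bs^\top$ \citep{Hoeffding63}. The exponential and the trace exponential are convex, so Hoeffding's inequality and \eqref{eq:bern} apply to $\Th$ as they do to one such mean; see also \citet{WZ16} and \citet{HL17}. For the empirical distribution functions $\widehat H_j$, we use $\Pr(\|\widehat H_j-H_j\|_\infty>\theta)\le2e^{-2n\theta^2}$ \citep{Massart90}. With probability at least $1-(np)^{-4}$, therefore,
\[
\max_{j,k}|\tauh_{jk}-\tau_{jk}|\le\theta,\qquad \|\Th-\bT\|\le C\Lambda\eta_n(\|\Sig\|),\qquad \max_j\|\widehat H_j-H_j\|_\infty\le\theta .
\]
The last inequality implies that $\widehat\cC_j$ and $\cC_j$ are within Hausdorff distance $\theta$. Since $n\ge C\log p$, we have $\theta\le\Phi(M)-\Phi(M-1)$, so every $\widehat\cC_j$ is $M$-regular.

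For $j\ne k$, put $\tau^*_{jk}=F(\sigma_{jk};\widehat\cC_j,\widehat\cC_k)$. Then $\sigma_{jk}=G_{jk}(\tau^*_{jk})$ and $|\tau^*_{jk}|\le|\sigma_{jk}|$. Applying Lemma~\ref{lem:plug} twice gives $|\tau^*_{jk}-\tau_{jk}|\le\zeta|\sigma_{jk}|$, where $\zeta=C\theta(\log n)^{1/2}\ge\theta$. Write $\widehat r_{jk}-\sigma_{jk}=(\tauh_{jk}-\tau_{jk})/(a_ja_k)+\rho_{jk}$. By \eqref{eq:smooth},
\begin{align*}
|\rho_{jk}|&\le\gamma^{-1}|\tau_{jk}-\tau^*_{jk}|+|g_{jk}(\tauh_{jk})-g_{jk}(\tau^*_{jk})|\\
&\le\gamma^{-1}\zeta|\sigma_{jk}|+K(|\sigma_{jk}|+\theta)(\theta+\zeta|\sigma_{jk}|)\le C(\zeta|\sigma_{jk}|+\theta^2).
\end{align*}
Bounding row sums with \eqref{eq:schur},
\[
\|\Rh-\Sig\|\le2\gamma^{-1}\|\Th-\bT\|+C\{\zeta(p\|\Sig\|)^{1/2}+p\theta^2\}\le C\log(np)\,\eta_n(\|\Sig\|).
\]
The bound for $\Rt$ follows from Theorem~\ref{thm:main}, because
\[
\eta_N(\|\Rh\|)\le\eta_N(\|\Sig\|)+(\|\Rh-\Sig\|p/N)^{1/2}\le2\eta_N(\|\Sig\|)+\|\Rh-\Sig\| .
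\]
Finally, $|g_{jk}|\le2/\gamma$ on $[-1,1]$ for regular cut sets, so $\|\Rt\|\le CLp^2$ always. For $N=n$, the exceptional event therefore adds at most $CL^2n^{-4}$ to the mean squared error, and $L\le C\log(np)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Assouad's method with adaptive observations, as in \citet{ACD13}. Each observed entry is a function of the corresponding latent entry, so we may assume that latent entries are read, each at most once.

\emph{Alternatives.} Let $\bb$ be a leading eigenvector of $\Sig_0$ with $\|\bb\|^2=\lambda/2$. Since $\lambda\ge1\ge4\delta$, the matrix $\boldsymbol\Gamma=\Sig_0-2\delta\bI-\bb\bb^\top$ is positive semidefinite. In particular $|b_j|\le1$. Put $h=\delta/(8\sqrt N)$. As $N\ge p/\lambda\ge1$, we have $h\le\delta/8$ and $2h\sqrt p\le\|\bb\|$. For $\omega\in\{-1,1\}^p$, define
\[
\bb^\omega=\bb+h\omega,\qquad v^\omega_j=2\delta-2hb_j\omega_j-h^2\in[\delta,3\delta],\qquad \Sig_\omega=\boldsymbol\Gamma+\bb^\omega\bb^{\omega\top}+\diag(v^\omega_j).
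\]
Then $\Sig_\omega\succeq\delta\bI$ has unit diagonal, and
\[
\|\Sig_\omega-\Sig_0\|=\|\off(\bb^\omega\bb^{\omega\top}-\bb\bb^\top)\|\le2(2h\sqrt p\|\bb\|+h^2p)\le\delta(\lambda p/N)^{1/2}.
\]
Suppose that $\omega$ and $\omega'$ differ in $d\ge p/8\ge64$ coordinates. We use $\|\bx\bx^\top-\by\by^\top\|\ge\|\bx-\by\|\,\|\bx+\by\|/2$, together with $\|\bb^\omega+\bb^{\omega'}\|\ge\|\bb\|$ and $|v_j^\omega-v_j^{\omega'}|\le4h|b_j|$. These give
\begin{equation}\label{eq:sep}
\|\Sig_\omega-\Sig_{\omega'}\|\ge h\|\bb\|(\sqrt d-4)\ge h\|\bb\|(p/32)^{1/2}=\frac\delta{64}\Big(\frac{\lambda p}N\Big)^{1/2}.
\end{equation}

\emph{Information.} Generate the latent entries as $Y_{ij}+b_j^\omega f_i+(v_j^\omega)^{1/2}e_{ij}$. Here the rows of $(Y_{ij})$ are $\mathrm N_p(\mathbf 0,\boldsymbol\Gamma)$, the $f_i$ and $e_{ij}$ are standard normal, and all are independent. Reveal every $Y_{ij}$ and $f_i$ at no cost. Let $P_\omega$ be the joint law of these variables, the internal randomness of the estimator, and the entries that it reads. Let $\omega^j$ be $\omega$ with coordinate $j$ flipped.

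Given the revealed variables, the entries are independent, and the flip affects only column $j$. Write $v,v'$ for the two variances in that column. By $\log x\ge1-1/x$, the Kullback--Leibler divergence for entry $(i,j)$ is at most
\[
\frac{(2hf_i)^2}{2v'}+\frac{(v-v')^2}{2vv'}\le\frac{8h^2}{\delta^2}(1+f_i^2).
\]
Also, $\E e^{f_i^2/4}=\sqrt2$ implies $1+\E\max_if_i^2\le4\log(2n)$. The chain rule gives
\[
\sum_j\mathrm{KL}(P_\omega,P_{\omega^j})\le\frac{8h^2}{\delta^2}\,\E_\omega\!\!\sum_{(i,j)\text{ read}}\!\!(1+f_i^2)\le\frac{8h^2}{\delta^2}\min\{2np,4B\log(2n)\}\le\frac p2 .
\]
By the inequalities of Pinsker and Jensen, the total variation distance between $P_\omega$ and $P_{\omega^j}$ is at most $1/2$ on average over $j$.

Let $\omega$ be uniform, and let $\widehat\omega$ minimize $\|\Rc-\Sig_{\widehat\omega}\|$. The expected number of wrong coordinates of $\widehat\omega$ is then at least $p/4$. Hence at least $p/8$ coordinates are wrong with probability at least $1/7$, and the same is true for some fixed $\omega$. Since $2\|\Rc-\Sig_\omega\|\ge\|\Sig_{\widehat\omega}-\Sig_\omega\|$, the result follows from \eqref{eq:sep}.
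\end{proof}

\section{Proofs of Theorems~\ref{thm:score} and~\ref{thm:hard}}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
\emph{The bridge function is not injective on the disc.} Let $\Delta=\Phi^{-1}(\pi_0)\ne0$. Let $\psi(r)$ be the Pearson correlation of two of the binary variables when their latent correlation is $r$; it is a constant multiple of their bridge function. By Mehler's formula, $\psi$ is a power series with no constant term and with nonnegative coefficients that sum to one. It therefore maps the open complex unit disc $\mathbb D$ into itself. For real $r$,
\[
\psi'(r)=\frac{\exp\{-\Delta^2/(1+r)\}}{2\pi\,\pi_0(1-\pi_0)\sqrt{1-r^2}} .
\]
If $\psi$ were injective on $\mathbb D$, Koebe's distortion theorem \citep[Chapter~2]{Duren83} would give $|\psi'(r)|\ge\psi'(0)(1-|r|)/(1+|r|)^3$. This fails as $r\downarrow-1$. So there are $r_1\ne r_2$ in $\mathbb D$, depending only on $\pi_0$, with $\psi(r_1)=\psi(r_2)$.

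\emph{A scoring estimator yields a bounded approximate inverse.} For $I\subseteq\{1,\dots,n\}$, let $\chi_I(\bx)$ be the product of the standardized coordinates of $\bx\in\{0,1\}^n$ indexed by $I$. These functions form an orthonormal basis for the law of one column. Under $\Sig_r$, for $j\ne k$, the expectation of $\chi_I(\bx_j)\chi_{I'}(\bx_k)$ is $\psi(r)^{|I|}$ if $I=I'$ and zero otherwise.

Let $J=\{1,\dots,\lfloor p/2\rfloor\}$ and let $J'$ be its complement, so that $|J||J'|\ge p^2/6$. For $j\in J$ and $k\in J'$, expand
\[
\check r_{jk}=\sum_{I,I'}B^{jk}_{II'}\chi_I(\bx_j)\chi_{I'}(\bx_k).
\]
The matrix $\bB^{jk}$ is independent of the data and has rank at most $w$. Define the polynomial
\[
P(t)=\frac1{|J||J'|}\sum_{j\in J,\,k\in J'}\sum_I\E(B^{jk}_{II})\,t^{|I|}.
\]
Then $P\{\psi(r)\}$ is the expected average entry of the $J\times J'$ block of $\Rc$. As $\eta_n(\|\Sig_r\|)\le2p/\sqrt n$,
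\begin{equation}\label{eq:small}
|P\{\psi(r)\}-r|\le\frac{\E_{\Sig_r}\|\Rc-\Sig_r\|}{(|J||J'|)^{1/2}}\le\frac{5\kappa}{\sqrt n}\qquad(0\le r\le1/2).
\end{equation}
Now take $r=0$, so that the columns are independent. The $J\times J'$ block has rank at most $w$ and is a submatrix of $\Rc-\bI$. Since $\eta_n(1)\le2p/n$, Parseval's identity gives
\[
\sum_{j\in J,\,k\in J'}\E\|\bB^{jk}\|_F^2=\sum_{j\in J,\,k\in J'}\E_{\bI}\check r_{jk}^2\le w\,\E_\bI\|\Rc-\bI\|^2\le\frac{4w\kappa^2p^2}{n^2}.
\]
The sum $\sum_I|B^{jk}_{II}|$ is at most the nuclear norm of $\bB^{jk}$, and hence at most $\sqrt w\|\bB^{jk}\|_F$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bdd}
|P(t)|\le5\kappa w/n\qquad(t\in\mathbb D).
\end{equation}

\emph{Conclusion.} Put $\mu=\max(\kappa,w/n)\ge1$ and $f(r)=P\{\psi(r)\}-r$. By \eqref{eq:bdd} and \eqref{eq:small}, the analytic function $f/(6\mu^2)$ is bounded by $1$ on $\mathbb D$ and by $n^{-1/2}$ on $[0,1/2]$. The two-constants theorem \citep[Section~4.3]{Ransford95} gives $|f(z)|\le6\mu^2n^{-\omega(z)/2}$. Here $\omega(z)>0$ is the harmonic measure of the segment in $\mathbb D\setminus[0,1/2]$, and $\omega=1$ on the segment. With $\omega_0=\min\{\omega(r_1),\omega(r_2)\}$,
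\[
0<|r_1-r_2|=|f(r_1)-f(r_2)|\le12\mu^2n^{-\omega_0/2}.
\]
Both $|r_1-r_2|$ and $\omega_0$ depend only on $\pi_0$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take two sets of $q$ vectors in $\{0,1\}^d$, and let $p=2q$ and $n=16d^2$. Code the binary values as $\pm1$. Represent a bit $1$ by the block $(1,1,-1,-1)$. Represent a bit $0$ by $(1,-1,1,-1)$ in the first set and by $(1,-1,-1,1)$ in the second. These three blocks are balanced and mutually orthogonal.

For each $i=1,\dots,d$, build a data set with one column per vector: repeat the vector $i$ times, pad it with zeros to length $4d^2$, and replace each bit by its block. Consider one vector from each set, with inner product $k$. Their columns have inner product $4ik$, so $\tauh=2ik/(n-1)$. The bridge function of two balanced binary variables is $\arcsin(r)/\pi$. Hence $\widehat r=\sin(ik\vartheta)$ with $\vartheta=2\pi/(n-1)$. Since $ik\vartheta<1/2$, the constraint in \eqref{eq:G} is inactive.

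Let $\nu_k$ count the cross pairs with inner product $k$, and let $\bv$ be the indicator of the second set. Summing $\Rh\bv$ over the first set gives $\sum_{k=1}^d\nu_k\sin(ik\vartheta)$. Because $\sin(ix)/\sin x$ is a monic polynomial of degree $i-1$ in $2\cos x$, the matrix of this $d\times d$ linear system has determinant
\[
\prod_k\sin(k\vartheta)\prod_{k<k'}\{2\cos(k'\vartheta)-2\cos(k\vartheta)\}.
\]
Each factor has modulus at least $n^{-2}$, so the entries of the inverse matrix are at most $d!\,n^{2d^2}$ in modulus. Products with $\log(1/\varepsilon)=O(d^2\log n+\log q)$ therefore determine the integers $\nu_1,\dots,\nu_d$, and with them the number $q^2-\sum_{k\ge1}\nu_k$ of orthogonal pairs. Taking medians of $O(\log 2d)$ repetitions makes all $d$ products accurate with probability at least $2/3$. An algorithm as in the theorem would thus solve the problem in time $q^{2-c/2}\mathrm{poly}(d)$.
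\end{proof}

\section{Supporting lemmas}

Let $h_b$ be the orthonormal Hermite polynomials, and put $\alpha_{bb'}(\cC)=\E\{s_\cC(Z,Z')h_b(Z)h_{b'}(Z')\}$. Hermite expansions of correlation links are classical; see \citet{Jia23} for a recent use.

\begin{lemma}\label{lem:bridge}
Let $F(r)=F(r;\cC,\cC')$, $\gamma=e^{-M^2/\delta}/10$ and $K=2/(\delta\gamma^3)$.
\begin{enumerate}[label=(\alph*)]
\item For $|r|\le1$, $F(r)=\sum_{d\ge1}c_dr^d$, where $c_d=\sum_{b+b'=d}\alpha_{bb'}(\cC)\alpha_{bb'}(\cC')$. Moreover, $\sum_d|c_d|\le1$, $c_1=a(\cC)a(\cC')$ and $0\le a(\cC)\le1$.
\item If $\cC$ and $\cC'$ are $M$-regular, then $F'(r)\ge\gamma$ for $|r|\le1-\delta$. In particular, $a(\cC)^2\ge\gamma$.
\item In that case, define $G$ from $F$ as in \eqref{eq:G}, and let $g(t)=G(t)-t/c_1$. Then $g$ satisfies \eqref{eq:smooth}, and $|g(t)|\le KtG(t)$ for $|t|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
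(a) By Mehler's formula, $\E\{h_b(Z)h_{b'}(W)\}$ equals $r^b$ if $b=b'$ and zero otherwise. This gives the series. Parseval's identity gives $\sum\alpha_{bb'}^2\le1$, so $\sum_d|c_d|\le1$. Since $s_\cC$ is antisymmetric, $\alpha_{00}=0$ and $\alpha_{10}=-\alpha_{01}=a(\cC)/\sqrt2$. Also, $a(\cC)=\E\{(Z-Z')s_\cC(Z,Z')\}/\sqrt2\ge0$.

(b) Let $\Psi(r,r')$ be the expectation that defines $F$, when $(Z,W)$ has correlation $r$ and $(Z',W')$ has correlation $r'$. Then $F(r)=\Psi(r,r)$, and $\Psi(r,r')=\Psi(r',r)$ by antisymmetry.

Let $Z_-\le Z'\le Z_+$ be the nearest points of $\Phi^{-1}(\cC)\subseteq[-\infty,\infty]$ on either side of $Z'$. Define $W_\pm$ from $W'$ and $\cC'$ in the same way. Almost surely,
\[
s_\cC(Z,Z')=I(Z>Z_-)+I(Z>Z_+)-1,
\]
and likewise for $s_{\cC'}(W,W')$. Condition on $(Z',W')$. The derivative of $\Pr(Z>x,W>y)$ in $r$ is the bivariate normal density $\phi_2(x,y;r)$, or zero if $x$ or $y$ is infinite. So the conditional expectation of the product has derivative $\sum\phi_2(Z_\pm,W_\pm;r)\ge0$, summed over the four choices of signs.

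The event $\{|Z'|\le M,\ |W'|\le M\}$ has probability at least $1-4\Phi(-1)>1/3$. On this event, regularity places one of $Z_\pm$ and one of $W_\pm$ in $[-M,M]$. The corresponding density is at least $e^{-M^2/\delta}/(2\pi)$ when $|r|\le1-\delta$. Thus $\Psi$ increases at rate at least $e^{-M^2/\delta}/(6\pi)$ in each argument, and $F'\ge e^{-M^2/\delta}/(3\pi)\ge\gamma$.

(c) The function $G$ is continuous, with $G(0)=0$. It inverts $F$ on $[F(-1+\delta),F(1-\delta)]$ and is constant on either side. For $d\ge2$, we have $d(1-\delta)^{d-2}\le2\sum_{i=0}^{d-2}(1-\delta)^i\le2/\delta$. Hence $|F'(r)-c_1|\le2|r|/\delta$ for $|r|\le1-\delta$. Inside the interval, $r=G(t)$ satisfies $|r|\le|t|/\gamma$, so
\[
|g'(t)|=\frac{|F'(r)-c_1|}{c_1F'(r)}\le\frac{2|t|}{\delta\gamma^3}=K|t| .
\]
Outside it, $|t|\ge\gamma/2$ and $|g'(t)|\le1/\gamma\le K|t|$. Integration gives \eqref{eq:smooth} and $|g(t)|\le Kt^2/2$. Finally, $G(t)$ has the sign of $t$. Since $|F(r)|\le|r|$, we have $|G(t)|\ge\min(|t|,1-\delta)\ge|t|/2$ for $|t|\le1$.
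\end{proof}

\begin{lemma}\label{lem:eval}
Let all $\widehat\cC_j$ be $M$-regular, and let $\xi\in(0,1/2)$. After $np\,\mathrm{polylog}(n/\xi)$ operations, all $a_j$ are known, and any value $G_{jk}(t)$ can be computed to accuracy $\xi$ in $\mathrm{polylog}(1/\xi)$ operations.
\end{lemma}

\begin{proof}
Let $F_D$ be the series of Lemma~\ref{lem:bridge}(a) truncated at degree $D=\lceil\delta^{-1}\log\{2/(\gamma\xi)\}\rceil$. Then $|F_D-F|\le(1-\delta)^D\le\gamma\xi/2$ for $|r|\le1-\delta$. For each variable we sort the column and precompute the $\alpha_{bb'}$ with $b+b'\le D$. These include $a_j/\sqrt2$.

An antiderivative of $h_b\phi$ is $\Phi$ if $b=0$, and $-h_{b-1}\phi/\sqrt b$ otherwise. A finite cut set $\widehat\cC_j$ divides the line into at most $n$ intervals $I_1<I_2<\cdots$. With $w_{ib}=\int_{I_i}h_b\phi$,
\[
\alpha_{bb'}=\sum_{i>i'}(w_{ib}w_{i'b'}-w_{i'b}w_{ib'}),
\]
which cumulative sums evaluate in $O(n)$ operations. For a truncated variable, or a continuous one with $\Delta=-\infty$,
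\[
\alpha_{bb'}=Q_{bb'}-Q_{b'b},\qquad Q_{bb'}=\int_\Delta^\infty h_b(z)\phi(z)\int_{-\infty}^zh_{b'}(z')\phi(z')\,dz'\,dz .
\]
The outer integrand is a polynomial times $\phi^2$ or $\phi\Phi$, so integration by parts evaluates $Q_{bb'}$ in $\mathrm{poly}(D)$ operations.

For a given pair, the coefficients of $F_D$ then cost $O(D^2)$. Bisection maintains an interval whose left end is $-1+\delta$ or satisfies $F_D\le t$, and whose right end is $1-\delta$ or satisfies $F_D>t$. Since $G_{jk}$ is nondecreasing and $\gamma^{-1}$-Lipschitz, $G_{jk}(t)$ stays within $\xi/2$ of this interval. We return the midpoint once the length is at most $\xi$.
\end{proof}

\begin{lemma}\label{lem:plug}
Let the cut sets $\cC$ and $\widehat\cC$ be within Hausdorff distance $\theta$, where $\theta\ge1/n$. For every cut set $\cC'$ and $|r|\le1-\delta$,
\[
|F(r;\widehat\cC,\cC')-F(r;\cC,\cC')|\le C|r|\,\theta(\log n)^{1/2}.
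\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that $s_\cC(Z,Z')\ne s_{\widehat\cC}(Z,Z')$. Suppose that the interval between $\Phi(Z)$ and $\Phi(Z')$ meets $\cC$ but not $\widehat\cC$. Then it lies in one gap of $\widehat\cC$, and one of its ends is within $\theta$ of an end of that gap. For a gap of length $l$, this has probability at most $4\theta l$. Summing over the gaps and exchanging the roles of the two sets gives $\Pr(\mathcal E)\le8\theta$.

Put $f(z,z')=\E\{s_{\cC'}(W,W')\mid Z=z,Z'=z'\}$. By antisymmetry, $2f(z,z')=f(z,z')-f(z',z)$. So $|f(z,z')|$ is at most the total variation distance between the normal laws with means $r(z,z')$ and $r(z',z)$ and covariance $(1-r^2)\bI$. This distance is at most $\delta^{-1/2}|r||z-z'|$. The difference of the bridge functions is therefore at most
\[
\E\{I(\mathcal E)|f(Z,Z')|\}\le\delta^{-1/2}|r|\,\E\{I(\mathcal E)|Z-Z'|\}\le\delta^{-1/2}|r|\{16\theta(\log n)^{1/2}+2/n\},
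\]
where the last step splits the expectation at $|Z-Z'|=2(\log n)^{1/2}$.
\end{proof}

\end{document}
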